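\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\rc}{\mathrm c}
\newcommand{\re}{\mathrm e}
\newcommand{\rW}{\mathrm W}
\newcommand{\supp}{\operatorname{supp}}

\title{Signed Fr\'echet Regression in Tree Space:\\
Polynomial Time and Error Bounds Independent of the Number of Taxa}
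\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fr\'echet regression predicts an object by minimizing a weighted sum of
squared distances, and its global, local polynomial and kernel ridge versions
use negative weights. For phylogenetic trees in Billera--Holmes--Vogtmann
space, this minimization is NP-hard, and its solution can be inconsistent when
the number of taxa grows. We show that both obstacles can be avoided. We
propose \emph{cut-and-unfold aggregation}, which selects a tree topology by one
minimum cut and then averages unfolded responses with the given signed weights.
It runs in polynomial time, needs only second moments, and satisfies a
Euclidean bias--variance bound up to a factor of five, for every number of
taxa. With kernel ridge weights, eigenvalue decay $q$ and source exponent $r$,
it attains the rate $n^{-(qr-1)/(qr)}$ without entropy or eigengap conditions.
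For $qr>2$ we prove that this rate is minimax uniformly over the number of
taxa. When unlabeled units carry surrogate trees, the method also achieves the
variance reduction available for vector responses.
\end{abstract}

\section{Introduction}

Fr\'echet regression \citep{petersen2019} carries a linear smoother over to
responses in a metric space. The smoother's weights are applied to squared
distances, and the weighted sum is minimized. Most smoothers cancel bias
through negative weights, so the criterion need not be convex. Its statistical
analysis has relied on entropy conditions \citep{petersen2019,schotz2022} or on
a maximal inequality for the noise \citep[Condition~(R2)]{seo2026}, with
constants that depend on the response space. For nonnegative weights, bounds
without such conditions hold in all Hadamard spaces
\citep{sturm2003,schotz2026}. Algorithms for signed criteria have been
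developed on the Bures--Wasserstein manifold \citep{nguyen2026} and on
manifolds of bounded curvature \citep{zhou2026}. The latter work proves
convergence to stationary points and leaves stratified spaces open.

The standard stratified example is the Billera--Holmes--Vogtmann (BHV) space of
phylogenetic trees \citep{billera2001}. \citet{seo2026} apply semi-supervised
kernel ridge Fr\'echet regression (SS-KRFR) to trees with five taxa, minimizing
the signed criterion by a search through all 15 orthants. With $K$ taxa there
are $(2K-5)!!$ orthants. We ask whether signed weights can be used at realistic
values of $K$, and what they cost statistically. We find that they can be used
in polynomial time, and that the cost is a constant factor independent of $K$.

Our construction draws on several earlier ideas. Geodesics are computed as in
\citet{owen2011}, and the unfolding is a version of the translated logarithm
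map of \citet{barden2018}. \citet{anaya2020} and \citet{lammers2024} give
necessary or sufficient conditions, in terms of summed split lengths, for
splits to belong to a Fr\'echet mean. We need a rule that captures all of these
splits at once and tolerates estimation error, and we obtain it from the vertex
packing relaxation of \citet{nemhauser1975}. Edge lengths are fitted by
stochastic approximation \citep{nemirovski2009}. That such a method can succeed
where empirical minimization fails is known from stochastic convex optimization
\citep{shalev2010,feldman2016}.

\subsection{Contribution}

\begin{itemize}[leftmargin=*,itemsep=0.25em]
\item \textbf{Signed averages of trees.}
Our main result, Theorem~\ref{thm:main}, is a law of large numbers for signed
measures on tree space, attained by a polynomial-time algorithm with an
absolute constant. It rests on Theorem~\ref{thm:cut}, which turns any Euclidean
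estimate of the mean split lengths into a nearly optimal topology.

\item \textbf{Prediction bounds and the role of unlabeled data.}
The method accepts any response-independent weights. For kernel ridge weights
we obtain the rate of \citet{seo2026} uniformly in $K$, with a matching lower
bound in their range $qr>2$. We drop their noise complexity and eigengap
conditions, and impose their source condition on a larger family of contrasts.
Unlabeled covariates extend the upper bound to all $qr>1$, and surrogate trees
increase the effective sample size.

\item \textbf{Limits of the signed criterion.}
The usual minimizer is NP-hard to approximate. With $K$ of order $n$, its error
can be as large as the total negative weight, even when the response is
independent of the covariate.
\end{itemize}

\section{Estimation and Theoretical Guarantees}

\subsection{Sampling Scheme and Regression Model}

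Fix $K\ge4$ taxa. A \emph{split} is a partition of the taxa into two sets of
size at least two, and $E$ is the set of splits. Two splits \emph{cross},
written $e\bowtie f$, if each side of one meets each side of the other. A set
$O\subseteq E$ is \emph{compatible} if it contains no crossing pair. Tree space
is
\[
 \cY:=\bigcup_{O\text{ compatible}}\cY(O),\qquad
 \cY(O):=\{y\in[0,\infty)^E:\supp y\subseteq O\},
\]
with the length metric $d$ induced by the Euclidean norm $|\cdot|$ on $\bbR^E$.
Thus $|y-v|\le d(y,v)$, with equality inside an orthant $\cY(O)$. The origin is
the star tree. We write $y_A$ for $y$ with its coordinates outside $A$ set to
zero, and $1_f$ for the tree with the single split $f$ of length one.

Tree space is a Hadamard space \citep{billera2001}. Hence a law $P$ with finite
second moment has a unique Fr\'echet mean $m$, the minimizer of
$M_P(y):=\int d^2(y,v)\,dP(v)$, and
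\begin{equation}\label{eq:variance}
 M_P(y)-M_P(m)\ge d^2(y,m),\qquad y\in\cY
\end{equation}
\citep[Propositions~4.3 and 4.4]{sturm2003}.

Let $(X_i,Y_i)$, $i\le N$, be independent copies of $(X,Y)\in\cX\times\cY$,
where $\cX$ is a compact metric space and $\bbP_X$ has full support. All
covariates are observed. Responses are observed on a set of $n\ge4$ indices
chosen independently of the data, which we relabel as $1,\dots,n$. Write $P_x$
for the law of $Y$ given $X=x$ and $m_\oplus(x)$ for its Fr\'echet mean. The
risk of a fitted map $\widehat m$ is
\[
 \mathfrak R(\widehat m):=\int d^2(\widehat m(x),m_\oplus(x))\,d\bbP_X(x).
\]

\subsection{Normalized Contrasts}

We measure bias with two families of test functions:
\[
 \Psi_\rc:=\Big\{\psi_{z,y}:=\frac{d^2(y,\cdot)-d^2(z,\cdot)}{2d(y,z)}:
 y\ne z\in\cY\Big\},\qquad
 \Psi_\re:=\{\langle u,\cdot\rangle:u\in\bbR^E,\ |u|=1\}.
\]
Up to a factor two and an additive constant, the $\psi_{z,y}$ are the
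normalized contrasts of \citet{seo2026}. The family $\Psi_\re$ plays the same
role for the Euclidean distance between split-length vectors. All these
functions are 1-Lipschitz; for $\Psi_\rc$ this is the quadruple inequality
\citep[Proposition~2.4]{sturm2003}.

Write $\nu\psi:=\int\psi\,d\nu$. For a signed measure $\nu$ with total mass
zero and finite first moment, put
\[
 \|\nu\|_\rc:=\sup_{\psi\in\Psi_\rc}|\nu\psi|,\qquad
 \|\nu\|_*:=\sup_{\psi\in\Psi_\rc\cup\Psi_\re}|\nu\psi|,\qquad
 \|\nu\|_\rW:=\sup_{\psi\ \text{1-Lipschitz}}|\nu\psi|.
\]
Then $\|\nu\|_\rc\le\|\nu\|_*\le\|\nu\|_\rW$, and
$\|\delta_y-\delta_v\|_\rW=d(y,v)$.

\subsection{Cut-and-Unfold Aggregation}

The input is a sequence $\Xi_1,\dots,\Xi_{2T}$ of finitely supported signed
measures on $\cY$, each of total mass one. In regression, a response $Y$ with
weight $w$ enters as $\delta_o+w(\delta_Y-\delta_o)$, where $o$ is a fixed
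reference tree.

\paragraph{Topology selection.}
Given $a\in\bbR^E$, consider the problem
\begin{equation}\label{eq:packing}
 \text{maximize }\sum_{e}(a_e)_+^2\,\ell_e
 \quad\text{subject to}\quad
 \ell_e+\ell_f\le1\ \text{ whenever }e\bowtie f.
\end{equation}
The \emph{cut rule} solves it over $\ell\in\{0,\frac12,1\}^E$, and the
\emph{exact rule} over $\ell\in\{0,1\}^E$. Both set $\ell_e=0$ when $a_e\le0$,
break ties in a fixed way, and return the compatible set $O:=\{e:\ell_e=1\}$.
We use the cut rule unless stated otherwise.

The cut rule needs one minimum cut \citep{nemhauser1975}. Take two copies of
$\{e:a_e>0\}$, give each copy of $e$ weight $a_e^2$, and join the first copy of
$e$ to the second copy of $f$ whenever $e\bowtie f$. Find a maximum-weight
independent set in this bipartite graph, and let $2\ell_e$ count the copies of
$e$ that it contains.

\paragraph{Unfolding.}
Let $y\in\cY(O)$ and $v\in\cY$, and follow the geodesic from $y$ to $v$ over
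the time interval $[0,1]$. A split $e$ of $y$ that crosses a split of $v$
shrinks linearly and vanishes at a time $u_e\in(0,1)$
(Lemma~\ref{lem:distance}). Define $U_y(v)\in\bbR^O$ by continuing this linear
motion:
\[
 U_y(v)_e:=
 \begin{cases}
 (1-1/u_e)\,y_e,& y_e>0\text{ and $e$ crosses a split of }v,\\
 v_e,&\text{otherwise.}
 \end{cases}
\]

\paragraph{The estimator.}
\begin{enumerate}[leftmargin=*,itemsep=0.1em]
\item Compute $a:=T^{-1}\sum_{k\le T}\int v\,d\Xi_k(v)$ and select $O$ from $a$.
\item Set $y_0:=0$. For $k=1,\dots,T$, set
\begin{equation}\label{eq:update}
 y_k:=\Big[\Big(1-\frac1k\Big)y_{k-1}
 +\frac1k\int U_{y_{k-1}}(v)\,d\Xi_{T+k}(v)\Big]_+,
\end{equation}
taking positive parts coordinatewise.
\item Return $\widehat m:=y_T$.
\end{enumerate}
If each $\Xi_k$ has a bounded number of atoms, then $a$ has $O(TK)$ nonzero
coordinates. Each geodesic takes $O(K^4)$ arithmetic operations
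\citep{owen2011}, so the total is $O(T^3K^3+TK^4)$.

\subsection{Aggregation Error Bounds}

The first theorem is deterministic. It compares the Fr\'echet mean with the
vector of mean split lengths, which is usually not a tree.

\begin{theorem}[Stable topology selection]\label{thm:cut}
Let $P$ have finite second moment and Fr\'echet mean $m$, and put
$\mu:=\int v\,dP(v)\in\bbR^E$. For any $a\in\bbR^E$, the set $O$ selected from
$a$ by either rule satisfies
\[
 \min_{y\in\cY(O)}M_P(y)-M_P(m)\le2\,|a-\mu|^2 .
\]
For the exact rule, $a-\mu$ may be replaced by $(a-\mu)_{O\cup\supp m}$.
\end{theorem}

No margin between competing topologies is assumed. The constant is sharp: for
$e\bowtie f$, $P=\delta_{1_e}$ and $a=(1_e+1_f)/2$, the set $O=\{f\}$ solves
\eqref{eq:packing} and gives equality.

Now let $(\Xi_k)$ be random and adapted to a filtration $(\mathscr F_k)$, with
$\bbE\int(1+|v|)\,d|\Xi_k|<\infty$. Write
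$\overline\Xi_k:=\bbE[\Xi_k\mid\mathscr F_{k-1}]$.

\begin{theorem}[Law of large numbers for signed measures]\label{thm:main}
Let $P$ have finite second moment and Fr\'echet mean $m$, and suppose that
$\bbE\|\Xi_k-\delta_m\|_\rW^2\le G^2$ for all $k\le2T$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If $\bbE\|\overline\Xi_k-P\|_*^2\le b^2$ for all $k$, the estimator with
the cut rule satisfies
\[
 \{\bbE\,d^2(\widehat m,m)\}^{1/2}\le5\Big(b+\frac G{\sqrt T}\Big).
\]
\item If only $\bbE\|\overline\Xi_k-P\|_\rc^2\le b^2$ for all $k$, the
estimator with the exact rule satisfies
$\{\bbE\,d^2(\widehat m,m)\}^{1/2}\le15b+5G/\sqrt T$.
\end{enumerate}
\end{theorem}

In a Euclidean space, the linear average of $T$ such terms has error at most
$b+G/\sqrt T$. Part~(i) loses a factor five relative to that bound, whatever
the number of taxa or the amount of negative mass. For $\Xi_k=\delta_{Y_k}$
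with independent $Y_k\sim P$, it gives the order of the law of large numbers of
\citet{sturm2003}. Part~(ii) shows that, computation aside, only the bias of
the Fr\'echet function matters.

\subsection{Regularity Conditions}

Let $\kappa$ be a continuous positive definite kernel on $\cX$. Let
$(\lambda_j,\phi_j)_{j\ge1}$ be the positive eigenpairs in $L^2(\bbP_X)$ of
$\kappa$ centered under $\bbP_X$. The $\phi_j$ are orthonormal and have mean
zero. We impose one condition each on the response, the kernel and the
regression signal.

\paragraph{(M)}
\textit{For the reference tree $o$,
$\sup_x\bbE[d^2(Y,o)\mid X=x]\le\sigma^2$.}

\paragraph{(K)}
\textit{For some $q>1$ and all $j$, $\lambda_j\le C_\lambda j^{-q}$ and
$\bbE\phi_j(X)^4\le C_4$.}

\paragraph{(R)}
\textit{For some $0<r\le1$ with $\sum_j\lambda_j^r<\infty$, every
$\psi\in\Psi_\rc\cup\Psi_\re$ satisfies
\[
 P_x\psi=\bbE\psi(Y)+\sum_{j\ge1}\lambda_j^{r/2}\theta_j\phi_j(x)
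 \ \text{ in }L^2(\bbP_X),\qquad \sum_{j\ge1}\theta_j^2\le B^2,
\]
with coefficients $\theta_j$ that depend on $\psi$.}

\medskip
Condition~(R) is stronger than the source condition (R1) of \citet{seo2026},
which concerns only the $\psi_{z,y}$ with $z$ in the range of $m_\oplus$. It
holds in their four-taxon example, where every $P_x\psi$ is a constant plus a
bounded combination of $\sin x$ and $|\sin x|$. It also follows from density
smoothness of the kind used by \citet{schotz2022}. If $P_x$ has density
$p(v\mid x)$ with respect to a measure $Q$, and the centered function
$x\mapsto p(v\mid x)$ has an expansion as in (R) with bound $B(v)$, then (R)
holds with $B=\int d(v,o)B(v)\,dQ(v)$.

\subsection{Prediction Error Bounds}

We begin with arbitrary weights $w_1,\dots,w_n$ that depend only on the
covariates and the query $x$ and sum to one. Put $T:=\lfloor n/4\rfloor$, list
the labeled indices in a uniformly random order $i_1,\dots,i_n$, and aggregate
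\[
 \Xi_k:=\delta_o+nw_{i_k}(\delta_{Y_{i_k}}-\delta_o),\qquad k\le2T.
\]
Write $\Phi(x):=(\lambda_j^{r/2}\phi_j(x))_{j\ge1}\in\ell^2$.

\begin{corollary}[Arbitrary weights]\label{cor:weights}
Under \textup{(M)} and \textup{(R)}, for $\bbP_X$-almost every $x$ and almost
surely,
\[
 \bbE[d^2(\widehat m(x),m_\oplus(x))\mid X_1,\dots,X_N]
 \le CB^2\Big|\sum_iw_i\Phi(X_i)-\Phi(x)\Big|^2
 +C\sum_iw_i^2\{\sigma^2+B^2|\Phi(X_i)-\Phi(x)|^2\},
\]
where $C$ is an absolute constant.
\end{corollary}

Apart from $C$, the first term is the worst-case squared bias of the scalar
smoother over the source ball. The second has the order of its variance when
$\Phi$ is bounded. The corollary applies to global, local polynomial and
SS-KRFR weights at any tuning that does not use the responses.

\paragraph{Polynomial rates.}
For an explicit rate, we learn a weight function from the pooled covariates.
Keep $T=\lfloor n/4\rfloor$ and use the $N_0:=N-2T$ covariates with indices
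above $2T$. Let $\widehat\kappa_0$ be $\kappa$ centered under their empirical
law, $\mathbf K_0$ its Gram matrix on these points, and
$\widehat{\mathbf k}_0(x)$ the vector of its values between $x$ and these
points. For a ridge parameter $\xi>0$, define
\begin{equation}\label{eq:weight}
 w_x(x'):=1+\xi^{-1}\big\{\widehat\kappa_0(x,x')
 -\widehat{\mathbf k}_0(x)^\top(\mathbf K_0+N_0\xi\mathbf I)^{-1}
 \widehat{\mathbf k}_0(x')\big\}.
\end{equation}
This is the equivalent kernel of ridge regression with an unpenalized
intercept. Let $\widehat m_\xi(x)$ be the aggregate of
$\Xi_k:=\delta_o+w_x(X_k)(\delta_{Y_k}-\delta_o)$, $k\le2T$.

\begin{theorem}\label{thm:rate}
Assume \textup{(M)}, \textup{(K)} and \textup{(R)} with $qr>1$, and take
$\xi=n^{-1/r}$. For every $u>0$,
\[
 \bbP\big\{\mathfrak R(\widehat m_\xi)>u\,n^{-(qr-1)/(qr)}\big\}
 \le C\Big(\frac1u+\frac{n^{2/(qr)}}N\Big),
\]
where $C$ depends only on $q,r,C_\lambda,C_4,B$ and $\sigma$. If \textup{(R)}
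is assumed only for $\psi\in\Psi_\rc$, the same bound holds with the exact
rule.
\end{theorem}

For $qr>2$, the risk is therefore $O_p(n^{-(qr-1)/(qr)})$ for every $N\ge n$,
uniformly in $K$. For $1<qr\le2$, the same rate holds once
$N/n^{2/(qr)}\to\infty$.

\paragraph{Optimality.}
Let $X$ be uniform on the circle. Take the Fourier kernel of \citet{seo2026},
for which $\lambda_j=j^{-q}$, $\phi_{2l-1}(x)=\sqrt2\cos lx$ and
$\phi_{2l}(x)=\sqrt2\sin lx$. It satisfies (K).

\begin{theorem}\label{thm:lower}
Let $0<r\le1$ and $qr>1$. There are $c,s_0>0$, depending only on $qr$, with the
following property. Let $0<\sigma\le1$, and suppose that
$s:=\lceil(n/\sigma^2)^{1/(qr)}\rceil$ satisfies
$s_0\le s\le\min\{\sqrt n,K-3\}$. For every $N$ and every estimator
$\widetilde m$, some law satisfying \textup{(M)} with $o=0$ and \textup{(R)}
with $B=1$ has
\[
 \bbP\big\{\mathfrak R(\widetilde m)\ge c\,(\sigma^2/n)^{(qr-1)/(qr)}\big\}
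 \ge\tfrac12 .
\]
\end{theorem}

When $qr>2$ and $\sigma$ is fixed, $s_0\le s\le\sqrt n$ holds for all large
$n$. The exponent in Theorem~\ref{thm:rate} is then the best that can hold
uniformly in $K$, for any number of unlabeled covariates.

\paragraph{Semi-supervised gain.}
Unlabeled units can reduce the leading error when they carry information about
their own responses. Suppose that each unit has an observed surrogate tree
$Z_i$, such as a fast approximate reconstruction. Assume that the triples
$(X_i,Z_i,Y_i)$ are i.i.d.\ and that $\bbE[d^2(Y,Z)\mid X]\le\tau^2$, where
$\tau\le\sigma$. For this result, let the labeling indicators $I_i$ be
independent Bernoulli$(n/N)$ variables, independent of the triples. Put
$T:=\lfloor N/4\rfloor$, define $w_x$ by \eqref{eq:weight}, and aggregate
\[
 \Xi_k:=\delta_o+w_x(X_k)\Big\{\delta_{Z_k}-\delta_o
 +\frac Nn I_k(\delta_{Y_k}-\delta_{Z_k})\Big\},\qquad k\le2T.
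\]
This is the control variate of prediction-powered inference
\citep{angelopoulos2023}, localized by kernel weights as in \citet{sui2026}. It
has negative mass even where $w_x\ge0$.

\begin{corollary}[Surrogate trees]\label{cor:surrogate}
Put $n_{\mathrm{eff}}:=(\tau^2/n+1/N)^{-1}$ and suppose
$n_{\mathrm{eff}}\ge1$. Theorem~\ref{thm:rate} holds for this estimator with
$n_{\mathrm{eff}}$ in place of $n$.
\end{corollary}

The surrogate may be biased and need not depend smoothly on $X$. In the range
covered by Theorem~\ref{thm:lower}, both terms of $1/n_{\mathrm{eff}}$ are
necessary, as the choices $Z=0$ and $Z=Y$ show.

\section{Limits of the Signed Criterion}

The usual estimator minimizes $\widehat M(y):=\sum_iw_id^2(y,Y_i)$ over $\cY$,
where $\sum_iw_i=1$. It has neither the statistical nor the computational
guarantee of Theorem~\ref{thm:main}(i).

\begin{proposition}\label{prop:limits}\leavevmode
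\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Let $K\ge2n+2$. There is a law $P$ on trees of norm one, with Fr\'echet
mean $m$, such that for independent $Y_1,\dots,Y_n\sim P$ and any fixed
weights, every minimizer $\widetilde m$ of $\widehat M$ satisfies
\[
 \bbE\,d(\widetilde m,m)\ge\frac13\sum_i(w_i)_--n^{-1/2}.
\]
\item Given trees of norm at most one and weights with $\sum_i|w_i|=3$, it is
NP-hard to find a tree within distance $0.03$ of a minimizer of $\widehat M$.
\end{enumerate}
\end{proposition}

For example, take $Y\sim P$ independent of $X\sim\mathrm{Unif}[-1,1]$. The
global Fr\'echet weights are approximately $(1+3xX_i)/n$, and their negative
mass has a positive limit when $|x|>1/3$. At such $x$, the usual estimator is
inconsistent along $K=2n+2$. With the same weights and data,
Corollary~\ref{cor:weights} applies with $B=0$ and gives squared error
$O_p(1/n)$.

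\section{Discussion}

Signed weights in tree space can be used at a constant-factor statistical cost,
provided that the topology and the edge lengths are estimated separately. The
proofs of Theorem~\ref{thm:cut} and Theorem~\ref{thm:main}(i) use only the
crossing graph. They apply to every nonpositively curved orthant space
\citep{miller2015}, including tree space with variable pendant lengths.

Our results do not show whether polynomial time and independence of $K$ can be
achieved together when (R) holds only for $\Psi_\rc$. Theorem~\ref{thm:main}(ii)
gives the second property, and Remark~\ref{rem:threshold} gives the first with
a factor $\sqrt K$ on the bias. The lower bound does not cover $qr<2$ or fixed
$K$, where faster rates may be possible. The ridge parameter depends on $r$,
and we have not evaluated the method numerically.

\clearpage
\appendix
\begin{center}\Large\bfseries Supplementary Materials\end{center}

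\section*{Overview}

Section~\ref{app:prelim} derives a variational formula for the tree distance.
Section~\ref{app:technical} uses it to express split lengths and the unfolding
map through normalized contrasts. Section~\ref{app:proofs} proves the results
of the main text in the order in which they were stated.

\section{Preliminaries}\label{app:prelim}

For $y,v\in\cY$, let $A(y,v)$ be the set of splits of $y$ that cross a split of
$v$, and put $B(y,v):=A(v,y)$. These sets are disjoint, $v$ vanishes on the
first, and $y$ vanishes on the second. A \emph{schedule} for $(y,v)$ is a
vector $t$ of positive numbers indexed by $A(y,v)\cup B(y,v)$ such that
$t_e\ge t_f$ whenever $e\in A(y,v)$ crosses $f\in B(y,v)$. Its cost is
\[
 J_{y,v}(t):=\sum_{e\in A(y,v)}t_ey_e^2+\sum_{f\in B(y,v)}\frac{v_f^2}{t_f}.
\]
The next lemma restates the description of geodesics in \citet{owen2011} and
\citet{miller2015}. We include a direct proof.

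\begin{lemma}[Distance formula]\label{lem:distance}
For all $y,v\in\cY$,
\[
 d^2(y,v)=|y-v|^2+\min_tJ_{y,v}(t).
\]
If $t$ is optimal, each $e\in A(y,v)$ shrinks linearly along the geodesic and
vanishes at time $u_e=1/(1+t_e)$, so that $U_y(v)_e=-t_ey_e$. Moreover, there
are $\pi_{ef}\ge0$, indexed by the crossing pairs in $A(y,v)\times B(y,v)$,
with
\begin{equation}\label{eq:kkt}
 \sum_f\pi_{ef}=y_e^2,\qquad \sum_e\pi_{ef}=v_f^2/t_f^2,\qquad
 t_e=t_f\ \text{ if }\pi_{ef}>0 .
\end{equation}
\end{lemma}

\begin{proof}
Write $A,B$ for the two index sets. The squared distance is the least energy
$\int_0^1|\dot\gamma|^2$ of a Lipschitz path from $y$ to $v$ in $\cY$, and it
is attained only by the constant-speed geodesic.

Given a schedule, put $u_g:=1/(1+t_g)$ for $g\in A\cup B$. Let each $e\in A$
shrink linearly to zero on $[0,u_e]$, let each $f\in B$ grow linearly from zero
on $[u_f,1]$, and interpolate the other coordinates linearly. Crossing pairs
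have $u_e\le u_f$, so the path stays in $\cY$. Its energy is
\begin{equation}\label{eq:energy}
 \sum_{e\in A}\frac{y_e^2}{u_e}+\sum_{f\in B}\frac{v_f^2}{1-u_f}
 +\sum_{g\notin A\cup B}(y_g-v_g)^2=|y-v|^2+J_{y,v}(t).
\end{equation}

Conversely, along the geodesic let $u_e$ be the first zero of coordinate
$e\in A$ and $u_f$ the last zero of coordinate $f\in B$. If $e\bowtie f$, then
$0<u_e\le u_f<1$, since the two coordinates are never positive together. Thus
$t_g:=1/u_g-1$ is a schedule. By Cauchy--Schwarz in each coordinate, the energy
of the geodesic is at least \eqref{eq:energy}. This proves the formula, and the
path built from an optimal schedule is the geodesic.

Finally, \eqref{eq:kkt} lists the Karush--Kuhn--Tucker conditions for
minimizing the smooth function $J_{y,v}$ under the linear constraints
$t_f\le t_e$.
\end{proof}

\paragraph{Conventions.}
The triangle inequality gives $|\psi_{z,y}(v)|\le d(z,v)+d(y,z)/2$. This bound
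justifies every passage to the limit under an integral below. It also shows
that $\nu\psi_{z,y}$ is continuous in $(z,y)$, so $\|\cdot\|_\rc$ and
$\|\cdot\|_*$ are suprema over fixed countable families of tests. Under (R),
the series for these tests converge absolutely and equal $P_x\psi$ on a common
set of full $\bbP_X$-measure. We take all covariates and queries in that set.
Under (M), \eqref{eq:variance} gives $d(o,m_\oplus(x))\le\sigma$. For a random
vector $V$, write $\|V\|_2:=(\bbE|V|^2)^{1/2}$.

\section{Technical Results}\label{app:technical}

In this section, $\nu$ is a signed measure with total mass zero and finite
first moment.

\begin{lemma}[Split lengths from contrasts]\label{lem:splits}
For every split $e$ and every compatible set $O$,
\[
 \Big|\int v_e\,d\nu(v)\Big|\le\|\nu\|_\rc,\qquad
 \Big|\int v_O\,d\nu(v)\Big|\le\sqrt6\,\|\nu\|_\rc .
\]
\end{lemma}

\begin{proof}
Enlarge $O$ to the split set of a binary tree. Its internal edges form a tree
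of maximum degree at most three, so they can be partitioned into three
matchings. Fix one matching $D$, and let $y$ have length one on $O\setminus D$
and zero elsewhere.

Each $e\in D$ is contracted in $y$ to its own vertex of degree four, and all
other internal vertices have degree three. Such a vertex has three resolutions
$e,e',e''$, which cross one another. Resolutions of different vertices do not
cross. Every split outside $O\setminus D$ that crosses no split of $y$ is one
of these resolutions.

Let $u\ge0$ be a unit vector indexed by $D$, and put
$y_\eta:=y+\eta\sum_{e\in D}u_e1_{e'}\in\cY$. We claim that, for fixed $v$ and
$\eta\downarrow0$,
\begin{equation}\label{eq:nni}
 \min J_{y_\eta,v}=\min J_{y,v}+2\eta\sum_{e\in D}u_e(v_e+v_{e''})+O(\eta^2).
\end{equation}
A split $f\in B(y_\eta,v)\setminus B(y,v)$ equals $e$ or $e''$ for some $e$
with $u_e>0$, and it crosses only the split $e'$ of $y_\eta$. Call $(e',f)$ a
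new pair. At most one of $e,e''$ belongs to $v$, so the new pairs are disjoint.

A schedule for $(y_\eta,v)$ restricts to a schedule for $(y,v)$. Each new pair
adds
\[
 t_{e'}\eta^2u_e^2+v_f^2/t_f\ge2\eta u_ev_f
\]
to the cost, which gives the lower bound in \eqref{eq:nni}. For the upper
bound, start from an optimal schedule for $(y,v)$ and let $t_{\max}>0$ bound
its entries. On each new pair set $t_{e'}=t_f=v_f/(\eta u_e)$, which exceeds
$t_{\max}$ for small $\eta$. For every other $e'\in A(y_\eta,v)$ set
$t_{e'}=t_{\max}$, at cost $O(\eta^2)$. The result is a schedule, and
\eqref{eq:nni} follows.

By Lemma~\ref{lem:distance} and $d(y,y_\eta)=\eta$,
\[
 \psi_{y,y_\eta}(v)\longrightarrow\sum_{e\in D}u_e(v_e+v_{e''}-v_{e'}).
\]
Exchange the roles of $e'$ and $e''$ and average the two limits. This gives
$|\sum_{e\in D}u_e\int v_e\,d\nu|\le\|\nu\|_\rc$. Taking $u$ to be a coordinate
vector proves the first assertion. In general, the positive and negative parts
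of $\int v_D\,d\nu$ each have norm at most $\|\nu\|_\rc$. Summing their squares
over the three matchings proves the second.
\end{proof}

\begin{lemma}[Properties of the unfolding]\label{lem:unfold}
Let $O$ be compatible and $y\in\cY(O)$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item For $z\in\cY(O)$ and $v\in\cY$,
$d^2(z,v)\ge|z|^2+|v|^2-2\langle z,U_y(v)\rangle$, with equality at $z=y$.
\item $|\nu U_y|\le\sqrt2\,\|\nu\|_*$ and $|\nu U_y|\le\sqrt7\,\|\nu\|_\rc$.
\item If $z$ minimizes $M_P$ over $\cY(O)$, then
$\langle y-z,PU_y-z\rangle\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $t$ and $\pi$ be as in Lemma~\ref{lem:distance} for $(y,v)$, and write
$A=A(y,v)$. By \eqref{eq:kkt}, $J_{y,v}(t)=2\sum_{e\in A}t_ey_e^2$, which gives
the equality. Let $t'$ be any schedule for $(z,v)$. If $z_e>0$ and
$\pi_{ef}>0$, then $t'_e\ge t'_f$ and $t_e=t_f$. Summing over such pairs and
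using \eqref{eq:kkt},
\[
 J_{z,v}(t')\ge\sum\pi_{ef}\Big(t'_e\frac{z_e^2}{y_e^2}+\frac{t_f^2}{t'_f}\Big)
 \ge2\sum\pi_{ef}\,t_e\frac{z_e}{y_e}=2\sum_{e\in A}t_ey_ez_e .
\]
Since $\langle z,U_y(v)\rangle=\langle z,v\rangle-\sum_{e\in A}t_ey_ez_e$, the
inequality follows from Lemma~\ref{lem:distance}.

(ii) Let $u$ be a unit vector supported on $\supp y$. For small $\eta>0$, the
tree $y+\eta u$ has the same support as $y$, so $t$ is also a schedule for
$(y+\eta u,v)$. It gives an upper bound on $d^2(y+\eta u,v)$ that agrees with
the lower bound in (i) up to $O(\eta^2)$. Hence
\[
 \psi_{y,y+\eta u}(v)\longrightarrow\langle u,y-U_y(v)\rangle .
\]
As $\nu$ has mass zero, the restriction of $\nu U_y$ to $\supp y$ has norm at
most $\|\nu\|_\rc$. On the other coordinates of $O$, $U_y(v)$ agrees with $v$.
That part has norm at most $\|\nu\|_*$ by definition, and at most
$\sqrt6\|\nu\|_\rc$ by Lemma~\ref{lem:splits}. The displayed limit also shows
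that $U_y(v)$ is jointly Borel in $(y,v)$.

(iii) Integrating (i) gives, for every $z'\in\cY(O)$,
\[
 M_P(z')-M_P(y)\ge|z'|^2-|y|^2+2\langle y-z',PU_y\rangle .
\]
Thus $M_P-|\cdot|^2$ has a subgradient at every point of $\cY(O)$ and is convex
there. It follows that $z$ is unique and $M_P(y)-M_P(z)\ge|y-z|^2$. Add this
inequality to the display at $z'=z$.
\end{proof}

\section{Proofs of the Main-Text Results}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
Put $\alpha:=a_+$ and let $\ell$ be the selected solution of
\eqref{eq:packing}. Define
\[
 D:=\supp m\setminus O,\qquad
 S:=\{f:\ell_f>0\text{ and $f$ crosses a split in }D\}.
\]
We bound the cost of deleting the splits in $D$ from $m$. The set $S$ is
disjoint from $\supp m$. No split in $S$ crosses a split in $O$, because
$\ell>0$ on $S$ and $\ell=1$ on $O$.

\emph{1. A flow from $D$ to $S$.}
Let $\varepsilon=\frac12$ for the cut rule and $\varepsilon=1$ for the exact
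rule. For $C\subseteq D$, let $S(C)$ be the set of splits in $S$ that cross a
split in $C$. Raise $\ell$ by $\varepsilon$ on $C$ and lower it by
$\varepsilon$ on $S(C)$. The new vector is feasible: $C$ is compatible,
$\ell\le1-\varepsilon$ on $C$, and every split crossing $C$ either has level
zero or has been lowered. Optimality of $\ell$ gives
\[
 \sum_{e\in C}\alpha_e^2\le\sum_{f\in S(C)}\alpha_f^2,\qquad C\subseteq D .
\]
By the max-flow min-cut theorem, there are $\pi_{ef}\ge0$, supported on
crossing pairs in $D\times S$, with $\sum_f\pi_{ef}=\alpha_e^2$ and
$\sum_e\pi_{ef}\le\alpha_f^2$.

For $e\in D$, put $\vartheta_e:=m_e/\alpha_e$ if $\alpha_e>0$ and
$\vartheta_e:=0$ otherwise. Define a vector $p\ge0$ supported on $S$ by
$p_f^2:=\sum_e\pi_{ef}\vartheta_e^2$. Then
$\sum_f\pi_{ef}\vartheta_e^2\le m_e^2$. Together with Cauchy--Schwarz in $e$,
this gives
\begin{equation}\label{eq:certificate}
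 |p|\le|m_D|,\qquad
 \langle m_D,\alpha\rangle=\sum_{e,f}\pi_{ef}\vartheta_e
 \le\langle p,\alpha\rangle .
\end{equation}

\emph{2. An affine bound on the loss difference.}
Fix $v\in\cY$ and an optimal schedule $t$ for $(m,v)$. Its restriction to
$A(m_O,v)\cup B(m_O,v)$ is a schedule for $(m_O,v)$, and this index set is
disjoint from $D\cup S$. If $f\in S$, $v_f>0$ and $\pi_{ef}>0$, then
$t_e\ge t_f$. The terms of $J_{m,v}(t)$ with indices in $D\cup S$ therefore sum
to at least
\[
 \sum_{f\in S:\,v_f>0}\Big(\sum_e\pi_{ef}\vartheta_e^2t_e+\frac{v_f^2}{t_f}\Big)
 \ge\sum_{f\in S:\,v_f>0}\Big(t_fp_f^2+\frac{v_f^2}{t_f}\Big)
 \ge2\langle p,v\rangle .
\]
Since $m=m_O+m_D$, Lemma~\ref{lem:distance} yields
\[
 d^2(m_O,v)-d^2(m,v)\le-|m_D|^2+2\langle m_D-p,v\rangle,\qquad v\in\cY .
\]

\emph{3. Integration.}
The vector $p$ does not depend on $v$. Integrating and using
\eqref{eq:certificate},
\begin{equation}\label{eq:excess}
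 M_P(m_O)-M_P(m)\le-|m_D|^2+2\langle m_D-p,\mu-\alpha\rangle .
\end{equation}
The vectors $m_D$ and $p$ have disjoint supports, so
$|m_D-p|\le\sqrt2\,|m_D|$. Also $|\mu_e-\alpha_e|\le|\mu_e-a_e|$, because
$\mu\ge0$. With $\Delta:=|(a-\mu)_{D\cup S}|$, the right side of
\eqref{eq:excess} is at most $-|m_D|^2+2\sqrt2\,|m_D|\Delta\le2\Delta^2$. This
proves the first claim. For the exact rule $S\subseteq O$, which proves the
second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $g:=G/\sqrt T$. Let $z$ be the minimizer of $M_P$ over the selected
orthant, and let $\delta:=\|d(z,m)\|_2$. Both $O$ and $z$ are
$\mathscr F_T$-measurable.

\emph{1. The topology.}
Decompose
\[
 a-\mu=\frac1T\sum_{k\le T}\int v\,d(\overline\Xi_k-P)+V,\qquad
 V:=\frac1T\sum_{k\le T}\int v\,d(\Xi_k-\overline\Xi_k).
\]
The summands of $V$ are martingale differences with second moments at most
$\bbE|\int v\,d\Xi_k-m|^2\le G^2$. Hence $\|V\|_2\le g$. In case~(i),
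Theorem~\ref{thm:cut} and \eqref{eq:variance} give $\delta\le\sqrt2(b+g)$. In
case~(ii), only the coordinates in $O\cup\supp m$ count. Applying
Lemma~\ref{lem:splits} to each of these two compatible sets, for each
realization, gives $\delta\le\sqrt2(\sqrt{12}\,b+g)$.

\emph{2. The edge lengths.}
Put $\zeta_k:=\Xi_{T+k}U_{y_{k-1}}$. Since $U_y(z)=z$ for all $y\in\cY(O)$,
Lemma~\ref{lem:unfold}(ii) gives
\[
 \|\zeta_k-z\|_2=\|(\Xi_{T+k}-\delta_z)U_{y_{k-1}}\|_2
 \le\sqrt2\,(G+\delta)=:\Gamma .
\]
The point $y_{k-1}$ is $\mathscr F_{T+k-1}$-measurable, so
\[
 \bbE[\zeta_k\mid\mathscr F_{T+k-1}]
 =PU_{y_{k-1}}+(\overline\Xi_{T+k}-P)U_{y_{k-1}} .
\]
By the same lemma, the last term has $L^2$ norm at most $\beta$, where
$\beta:=\sqrt2\,b$ in case~(i) and $\beta:=\sqrt7\,b$ in case~(ii).

Taking positive parts does not increase the distance to $z\ge0$. Thus
\eqref{eq:update} gives
\[
 k|y_k-z|\le|(k-1)(y_{k-1}-z)+(\zeta_k-z)| .
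\]
Square, take expectations, and apply Lemma~\ref{lem:unfold}(iii) to the cross
term. With $r_k:=k\|y_k-z\|_2$,
\[
 r_k^2\le r_{k-1}^2+2\beta r_{k-1}+\Gamma^2\le(r_{k-1}+\beta)^2+\Gamma^2 .
\]
Since $r_0=0$ and
$(\beta k+\Gamma\sqrt{k-1})^2+\Gamma^2\le(\beta k+\Gamma\sqrt k)^2$, induction
gives $r_k\le\beta k+\Gamma\sqrt k$.

\emph{3. Conclusion.}
The trees $y_T$ and $z$ lie in one orthant, so
\begin{equation}\label{eq:total}
 \|d(\widehat m,m)\|_2\le\delta+\beta+\Gamma/\sqrt T
 \le\beta+\sqrt2\,g+(1+\sqrt2)\,\delta .
\end{equation}
In case~(i), this is at most $(2+2\sqrt2)(b+g)\le5(b+g)$. In case~(ii), the
coefficient of $g$ is unchanged, and that of $b$ is
$\sqrt7+(2+\sqrt2)\sqrt{12}<15$.
\end{proof}

\begin{remark}[The cut rule under contrast bias alone]\label{rem:threshold}
Suppose that $\|\overline\Xi_k-P\|_\rc\le b$ almost surely for a known $b$.
Subtract $b$ from each coordinate of $a$ before applying the cut rule. The
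first bound in Lemma~\ref{lem:splits} then gives
$-2b-|V_e|\le\alpha_e-\mu_e\le|V_e|$ for every $e$. Since $D$ has at most $K$
elements and $m_D,p\ge0$, the right side of \eqref{eq:excess} is at most
$(2\sqrt K\,b+\sqrt2\,|V|)^2$. Now \eqref{eq:total}, with $\beta=\sqrt7\,b$,
gives $\|d(\widehat m,m)\|_2\le7\sqrt K\,b+5G/\sqrt T$.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:weights}]
Condition on the covariates and let $\mathscr F_k$ be generated by
$(i_j,Y_{i_j})_{j\le k}$. We apply Theorem~\ref{thm:main}(i) with $P=P_x$. As
$n|w|^2\ge1$, we may take $G=2\sigma\sqrt n\,|w|$. Then
$G^2/T\le32\sigma^2|w|^2$.

Before step $k\le2T$, the unused indices form a uniform random subset $R_k$ of
size $n-k+1\ge n/2$. Put $\omega_i:=nw_i/|R_k|$ for $i\in R_k$ and
$\omega_i:=0$ otherwise. Subtract a constant from each test so that
$\psi(o)=0$. Then $|P_x\psi|\le\sigma$, and (R) gives
\[
 (\overline\Xi_k-P_x)\psi
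 =\Big\langle\theta,\sum_i\omega_i\{\Phi(X_i)-\Phi(x)\}\Big\rangle
 +\Big(\sum_i\omega_i-1\Big)P_x\psi .
\]
Therefore
\[
 \|\overline\Xi_k-P_x\|_*\le B\Big|\sum_i\omega_i\{\Phi(X_i)-\Phi(x)\}\Big|
 +\sigma\Big|\sum_i\omega_i-1\Big| .
\]
For fixed vectors $h_i$ in a Hilbert space, the variance formula for sampling
without replacement shows that $\sum_i\omega_ih_i$ has mean $\sum_iw_ih_i$ and
variance at most $2\sum_iw_i^2|h_i|^2$. Applying this with
$h_i=\Phi(X_i)-\Phi(x)$ and with $h_i=1$ bounds $b^2$ by the asserted
expression.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Constants in this proof depend only on the quantities listed in the theorem.

\emph{1. Spectral form of the weights.}
Put $\phi_0:=1$, $\lambda_0:=\rho_0:=1$, and
$\rho_j:=\lambda_j/(\lambda_j+\xi)$ for $j\ge1$. Define
\[
 F(x):=(\sqrt{\rho_j}\,\phi_j(x))_{j\ge0},\qquad
 \widehat A:=\frac1{N_0}\sum_{i>2T}F(X_i)\otimes F(X_i)
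 +\operatorname{diag}(1-\rho_j).
\]
Then $\bbE\widehat A=I$ and $\bbE[F(X)\otimes F(X)]\preceq I$.

By Mercer's theorem, $f(x):=(\sqrt{\lambda_j}\phi_j(x))_{j\ge1}$ is a feature
map for the centered kernel. Let $\bar f$ and $\widehat C$ be its empirical
mean and covariance over $i>2T$. The Woodbury identity turns \eqref{eq:weight}
into
\[
 w_x(x')=1+\langle f(x')-\bar f,(\widehat C+\xi I)^{-1}(f(x)-\bar f)\rangle
 =\langle F(x'),\widehat A^{-1}F(x)\rangle .
\]
The second equality follows by block inversion with respect to coordinate zero,
after rescaling each coordinate $j\ge1$ by $(\lambda_j+\xi)^{1/2}$.

Since $\xi\le1$, $r\le1$ and $qr>1$, Condition~(K) gives
\[
 s:=\sum_{j\ge0}\rho_j\le C\xi^{-1/q},\qquad
 \sum_{j\ge1}(1-\rho_j)^2\lambda_j^r\le\sum_{j\ge1}\min\{\lambda_j,\xi\}^r
 \le C\xi^{r-1/q}.
\]
We may assume $C_4\ge1$. Then
$\bbE(\widehat A-I)_{jl}^2\le C_4\rho_j\rho_l/N_0$ for all $j,l\ge0$. With
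$H:=\operatorname{diag}(\sqrt{\rho_j\lambda_j^r})$ and $N_0\ge N/2$, it follows
that
\[
 \bbE\|\widehat A-I\|_\HS^2\le Cs^2/N,\qquad
 \bbE\|H(\widehat A-I)\|_\HS^2\le Cs/N .
\]
The event $\mathcal G:=\{\|\widehat A-I\|_\op\le\frac12\}$ therefore has
$\bbP(\mathcal G^c)\le Cs^2/N$. On $\mathcal G$,
$\|\widehat A^{-1}\|_\op\le2$.

\emph{2. Bias and noise.}
Condition on the covariates with $i>2T$ and suppose that $\mathcal G$ holds.
For fixed $x$, the $\Xi_k$ are then i.i.d. Normalize a test by $\psi(o)=0$ and
put $h(x):=P_x\psi$. By (M) and (R),
$h=\sum_{j\ge0}\lambda_j^{r/2}\theta_j\phi_j$ with
$|\theta|^2\le B^2+\sigma^2$. Thus $\bbE[h(X)F(X)]=H\theta$. Using
$\widehat A^{-1}=I+(I-\widehat A)\widehat A^{-1}$,
\begin{align*}
 (\overline\Xi_k-P_x)\psi
 &=\langle H\theta,\widehat A^{-1}F(x)\rangle-h(x)\\
 &=-\sum_{j\ge1}(1-\rho_j)\lambda_j^{r/2}\theta_j\phi_j(x)
 +\langle\theta,H(I-\widehat A)\widehat A^{-1}F(x)\rangle .
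\end{align*}
Let $b(x)$ be the supremum of the absolute value of this expression over the
tests covered by (R). Cauchy--Schwarz in $\theta$, followed by integration over
$x$, gives
\[
 \int b(x)^2\,d\bbP_X(x)\le C\xi^{r-1/q}+C\|H(\widehat A-I)\|_\HS^2 .
\]
For the noise, $\int w_x^2\,d\bbP_X\le4|F(x)|^2$. We may therefore take
$G(x)=\sigma(1+2|F(x)|)$. Since $|F(x)|\ge1$, this gives
$\int G(x)^2\,d\bbP_X(x)\le9\sigma^2s$.

\emph{3. Integration.}
Apply Theorem~\ref{thm:main} at each $x$, using part~(ii) if (R) holds only for
$\Psi_\rc$. By Fubini's theorem,
\begin{equation}\label{eq:risk}
 \bbE[\mathfrak R(\widehat m_\xi)\mathbf 1_{\mathcal G}]
 \le C\Big\{\xi^{r-1/q}+\xi^{-1/q}\Big(\frac1N+\frac1n\Big)\Big\}.
\end{equation}
For $\xi=n^{-1/r}$, the right side is at most $Cn^{-(qr-1)/(qr)}$, and
$\bbP(\mathcal G^c)\le Cn^{2/(qr)}/N$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
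Constants in this proof depend only on $qr$.

\emph{1. The family of laws.}
Choose $s$ compatible splits and identify their orthant with $[0,\infty)^s$.
The response will be
\[
 Y_j:=\frac{\sigma}{2\sqrt s}(1+\sin\gamma_j),\qquad j\le s,
\]
for a random vector $\gamma\in\bbR^s$. Then $|Y|\le\sigma$, so (M) holds.

Divide the circle into $s$ equal arcs. Let $\chi_1,\dots,\chi_s$ be rescaled
copies of a fixed nonzero smooth bump with values in $[0,1]$, each supported
inside its own arc. Put $\varepsilon^2:=c_1s^2/n\le c_1$, where $c_1\le1/16$
will be chosen small. For $\omega\in\{-1,1\}^{s\times s}$, let $u_l$ be its
$l$th row divided by $\sqrt s$. Given $X=x$, let $\gamma$ have density
\[
 1+\varepsilon\sum_{l\le s}\chi_l(x)\sin\langle u_l,\gamma\rangle
\]
with respect to the standard Gaussian law $Q$.

For an absolute constant $C_0$, at least half of all sign matrices satisfy
$\|\omega\|_\op\le C_0\sqrt s$ \citep[Theorem~4.4.5]{vershynin2018}. Let
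$\Omega$ be a maximal set of such matrices with pairwise Hamming distances
greater than $s^2/8$. By Hoeffding's inequality, a Hamming ball of this radius
contains at most a fraction $\exp(-s^2/4)$ of all sign matrices. Hence
$|\Omega|\ge\frac12\exp(s^2/4)$.

\emph{2. The source condition.}
For a 1-Lipschitz $\psi$, the function $P_x\psi$ is a constant plus
$\varepsilon\sum_l\beta_l\chi_l(x)$, where $\beta_l$ is the covariance of
$\psi(Y)$ and $\sin\langle u_l,\gamma\rangle$ under $Q$. The Gaussian
Poincar\'e inequality gives $\operatorname{Var}_Q\psi(Y)\le\sigma^2/(4s)$. For
unit vectors $u,u'$,
\begin{equation}\label{eq:sinh}
 \bbE_Q[\sin\langle u,\gamma\rangle\sin\langle u',\gamma\rangle]
 =\exp(-1)\sinh\langle u,u'\rangle .
\end{equation}
The matrix $\Sigma:=\omega\omega^\top/s$ is positive semidefinite with unit
diagonal. By Schur's inequality, each of its entrywise powers of order at least
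one has operator norm at most $\|\Sigma\|_\op\le C_0^2$. Expanding $\sinh$ in
\eqref{eq:sinh} shows that the Gram matrix of the functions
$\sin\langle u_l,\gamma\rangle$ has norm at most $C_0^2$. Therefore
$|\beta|^2\le C\sigma^2/s$.

For $h:=\sum_l\beta_l\chi_l$ and every even integer $p\ge0$, Parseval's
identity and the disjoint supports give
\[
 \sum_{j\ge1}j^p\langle h,\phi_j\rangle^2
 \le2^p\|h^{(p/2)}\|_{L^2(\bbP_X)}^2\le C_ps^{p-1}|\beta|^2 .
\]
H\"older's inequality extends the outer bound to $p=qr$. The squared source
norm of $P_x\psi$ is thus at most
\[
 C\varepsilon^2\sigma^2s^{qr-2}=Cc_1\sigma^2s^{qr}/n\le C2^{qr}c_1 .
\]
For small $c_1$, Condition~(R) holds with $B=1$.

\emph{3. Separation and information.}
A law supported in one orthant has its Euclidean mean as its Fr\'echet mean. By
\eqref{eq:sinh}, the regression function is
\[
 m_\omega(x)_j=\frac\sigma{2\sqrt s}
 \Big\{1+\varepsilon\exp(-1)\sinh(s^{-1/2})\sum_l\chi_l(x)\omega_{lj}\Big\}.
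\]
Each $\int\chi_l^2\,d\bbP_X$ is a fixed multiple of $1/s$. For distinct
$\omega,\omega'\in\Omega$, it follows that
\[
 \int d^2(m_\omega,m_{\omega'})\,d\bbP_X
 \ge c\,\frac{\sigma^2\varepsilon^2}{s^3}\cdot\frac{s^2}8
 =c'\,\frac{\sigma^2s}n\ge c'\Big(\frac{\sigma^2}n\Big)^{(qr-1)/(qr)} .
\]
Compare each model with the one in which $\varepsilon=0$. A labeled pair
contributes Kullback--Leibler divergence at most $\varepsilon^2$, by the
$\chi^2$ bound, and an unlabeled covariate contributes none. By Fano's
inequality, every rule for identifying $\omega\in\Omega$ has maximal error
probability at least
\[
 1-\frac{c_1s^2+\log2}{s^2/4-\log2}\ge\frac12
\]
when $s_0$ is large. Apply this to the rule that selects the $m_\omega$ closest
to $\widetilde m$ in $L^2(\bbP_X)$. Whenever it errs,
$\mathfrak R(\widetilde m)$ is at least a quarter of the separation above.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:surrogate}]
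Since $\bbE I_k=n/N$, the mean measure $\overline\Xi_k$ is the same as in the
proof of Theorem~\ref{thm:rate}, and so is the bias. On $\mathcal G$, we may
take
\[
 G(x)=\sigma+2|F(x)|\big(\sigma+\tau+\tau\sqrt{N/n}\big).
\]
As $T\ge N/8$, this gives
$T^{-1}\int G(x)^2\,d\bbP_X(x)\le Cs/n_{\mathrm{eff}}$. Hence \eqref{eq:risk}
holds with $n_{\mathrm{eff}}\le N$ in place of $n$. Take
$\xi=n_{\mathrm{eff}}^{-1/r}$ and conclude as before.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
Let $\theta$ be a tree of norm one and $\rho\ge0$. Lemma~\ref{lem:distance}
gives
\[
 d^2(\rho\theta,1_f)=\rho^2+1-2\rho\,c_f(\theta),\qquad
 c_f(\theta):=\theta_f-\Big(\sum_{e\bowtie f}\theta_e^2\Big)^{1/2}.
\]
Suppose that every response is the star tree or some $1_f$, and let $W_f$ be
the total weight on $1_f$. Then
$\widehat M(\rho\theta)=\widehat M(0)+\rho^2-2\rho\sum_fW_fc_f(\theta)$. Every
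minimizer therefore has norm
\[
 \rho^\star:=\max\Big\{0,\ \max_{|\theta|=1}\sum_fW_fc_f(\theta)\Big\}.
\]

(i) Choose distinct taxa $a_j,b_j$ for $0\le j\le n$. For $1\le j\le n$, let
$f_j$ be the split with side $\{a_j,b_j\}$. Let $P$ be uniform on the trees
$1_{f_j}$. These splits are compatible, so $m=n^{-1}\sum_j1_{f_j}$ and
$|m|=n^{-1/2}$.

If some $W_{f_j}$ is negative, the split with side
$\{a_0\}\cup\{a_j:W_{f_j}<0\}$ crosses exactly those $f_j$ that have negative
weight. Hence $\rho^\star\ge\sum_j(W_{f_j})_-$. This sum is at least the sum of
$(w_i)_-$ over the responses that occur only once. Each response does so with
probability $(1-1/n)^{n-1}\ge\frac13$. The claim follows from
$d(\widetilde m,m)\ge\rho^\star-|m|$.

(ii) A bipartition divides a set if both sides meet it. \citet{hastad2001}
proved that, for every $\epsilon>0$, it is NP-hard to distinguish families of
four-element sets that are all divided by one bipartition from families in
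which no bipartition divides more than a fraction $7/8+\epsilon$ of the sets.
We use the fraction $0.88$.

Given sets $H_1,\dots,H_h$, take the ground set and two extra elements as taxa.
Let $f_i$ be the split with side $H_i$. Give weight $-1/h$ to each $1_{f_i}$
and weight $2$ to the star tree. If one bipartition divides every $H_i$, place
the extra taxa on its opposite sides. The resulting split crosses every $f_i$,
so $\rho^\star\ge1$. In the other case, each split crosses at most $0.88h$ of
the $f_i$, because a split that crosses $f_i$ divides $H_i$. Jensen's
inequality then gives
\[
 \rho^\star\le\max_{|\theta|=1}
 \Big(\frac1h\sum_i\sum_{e\bowtie f_i}\theta_e^2\Big)^{1/2}
 \le\sqrt{0.88}<0.94 .
\]
The norm of any tree within distance $0.03$ of a minimizer distinguishes the
two cases.
\end{proof}

\end{document}
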